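\documentclass[12pt,fleqn]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,booktabs,algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
\newcommand{\bF}{\bm F}\newcommand{\bI}{\bm I}\newcommand{\bJ}{\bm J}
\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}\newcommand{\bR}{\bm R}
\newcommand{\bU}{\bm U}\newcommand{\bX}{\bm X}\newcommand{\bZ}{\bm Z}
\newcommand{\bb}{\bm b}\newcommand{\bc}{\bm c}\newcommand{\be}{\bm e}
\newcommand{\bff}{\bm f}\newcommand{\bg}{\bm g}\newcommand{\bq}{\bm q}
\newcommand{\br}{\bm r}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
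\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}\newcommand{\bgamma}{\bm\gamma}
\newcommand{\beps}{\bm\varepsilon}\newcommand{\bxi}{\bm\xi}
\newcommand{\bDelta}{\bm\Delta}\newcommand{\bSigma}{\bm\Sigma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Tuning Granger Causality Tests in High-Dimensional VARs:\\ the Breakdown Boundary of Information Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The post-double-selection Granger causality test of Hecq, Margaritella and Smeekes is run with a lasso tuned by an information criterion, subject to a cap of $T/2$ on the number of selected variables. We determine how far the cap $M$ can be raised and how far the criterion's charge $C_T$ per variable can be lowered. The boundary is $C_T=\psi(M/T)$, where $\psi(x)=-2x^{-1}\ln(1-x)$. It does not involve the number of series $K$, for which we assume $K/T\to\infty$ and $\ln K=o(T^{1/4})$. In stable Gaussian VAR(1) models with well-conditioned errors and sufficiently sparse partial regressions, the test is valid once $C_T$ exceeds the boundary by a constant, provided $M\ge\sqrt T$ and $T-M\gg\ln^2K$. In the white-noise VAR with $K\ge T^{1+\kappa}$, $\kappa>0$, the boundary is exact for caps of order $T$. Below it both lassos run to the cap, and the test statistic ceases to exist if $M/T$ stays above one half. For BIC the cap can therefore be raised to $T-C\sqrt T$, but not to $T-a\sqrt T$ for any $a<1$. At the cap $T/2$, the critical charge in the white-noise VAR is $4\ln2$.
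\end{abstract}

\section{Introduction}

Vector autoregressions (VARs) with more series than observations are now routinely estimated by the lasso, and Granger causality tests based on them are used to draw economic and financial networks. The theory of the lasso in time series prescribes a penalty large enough to dominate the noise \citep{basu2015,kock2015,medeiros2016,adamek2023}. Applied work often takes the penalty from an information criterion instead.

\citet{hecq2023}, henceforth HMS, adapt the post-double-selection method of \citet{belloni2014} to Granger causality. Their theory takes the accuracy and sparsity of the first-stage lassos as high-level assumptions. Their simulations then lead them to recommend BIC, with one safeguard. Since information criteria were seen to select too many variables, each lasso may retain at most half as many variables as there are observations (their Remark~8). It is left open whether this procedure satisfies the high-level assumptions, how far the safeguard can be relaxed, and how light a criterion it supports. These questions matter because post-double-selection is sensitive to the penalty \citep{wuthrich2023}.

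The literature on high-dimensional information criteria would suggest that BIC is too light. \citet{chen2008} and \citet{fan2013} obtain consistent selection by charging each variable an amount that grows with the logarithm of the number of candidates, and by searching only among small models. \citet{baraud2009} study minimal penalties for least squares fits with unknown variance. \citet{flynn2013} and \citet{homrighausen2018} document that criteria based on the log residual variance are drawn towards very large models. None of these results locates the point at which a criterion breaks down along the lasso path.

The work closest to ours concerns degrees of freedom. For a fixed design, the size of the lasso model is an unbiased estimate of its degrees of freedom \citep{zou2007}. \citet{bellec2021} bound the variance in this identity and derive oracle inequalities for tuning by Stein's risk estimate, with known error variance and finitely many candidates. For independent Gaussian observations, the residual variance of a lasso with $\hat s$ variables is deflated by the factor $(1-\hat s/T)^2$; see \citet{bayati2013}, \citet{miolane2021} and \citet{bellec2023}. The recent preprint \citet{cvb} studies cross-validation for such designs over a compact range of penalties. Our problem requires three things at once that these results do not provide. The bounds must hold along the whole path, they must stay informative when $T-\hat s$ is only of order $\sqrt T$, and they must allow the errors to feed back into the regressors.

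In this paper we obtain such bounds for stable Gaussian VAR(1) models with well-conditioned errors, in which the number of series $K$ satisfies $K/T\to\infty$ and $\ln K=o(T^{1/4})$. Let $M$ be the cap, let $C_T$ be the charge per variable, and define
\begin{equation}\label{eq:psi}
\psi(x)=-\frac{2\ln(1-x)}{x}\quad(0<x<1),\qquad \psi(0)=2 .
\end{equation}
If the partial regressions are sufficiently sparse, $M\ge\sqrt T$ and $T-M\gg\ln^2K$, then the test is valid as soon as $C_T$ exceeds $\psi(M/T)$ by a constant. This justifies the recommendation of HMS: when $K$ is polynomial in $T$, BIC needs only that the sparsity $s$ satisfies $s\ln K=o(\sqrt T)$.

We then prove a matching lower bound in the white-noise VAR with $K\ge T^{1+\kappa}$ and a cap of order $T$. If $C_T$ falls below $\psi(M/T)$ by any fixed amount, each lasso runs to the cap, and the two lassos select almost disjoint sets. In particular, BIC breaks down in this model at $M=T-\sqrt T$, and AIC breaks down at every cap proportional to $T$.

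Our proofs use several known ideas. We replace Stein's identity by a Gaussian change of variables, in the spirit of the Steiner formulas of \citet{mccoy2014}. We split the regressors into a strictly exogenous part and a feedback part, as \citet{mikusheva2024} do for least squares. We also use the quotient property of Gaussian matrices \citep{wojtaszczyk2010}, and the principle that noise in the design keeps the lasso path from degenerating \citep{li2018}. The new step is to freeze the feedback at finitely many values and to show that this enlarges the selected model by at most two variables.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the tuned test. Section~\ref{sec:asy} contains the main results, which Section~\ref{sec:ic} applies to the usual criteria. Section~\ref{sec:conc} discusses what remains open. All proofs are in the appendix.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_p$ for the $\ell_p$-norm. Column $j$ of $\bX$ is $\bX_j$, and $\bX_S$ collects the columns in $S$. Limits are taken as $T\to\infty$ along arbitrary sequences of models that satisfy the stated assumptions, so the results are uniform over such models.

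\section{High-dimensional Granger causality tests}\label{sec:model}

We observe $\by_0,\ldots,\by_T$ from the stationary $K$-dimensional process
\begin{equation}\label{eq:var}
\by_t=\bA\by_{t-1}+\bu_t .
\end{equation}

\begin{assumption}\label{as:var}
There are constants $C_0\ge1$ and $\varrho\in(0,1)$ such that:
\begin{enumerate}[(a)]
\item The $\bu_t$ are independent $N(\bm0,\bSigma_u)$, and the eigenvalues of $\bSigma_u$ lie in $[1/C_0,C_0]$.
\item $\norm{\bA^h}\le C_0\varrho^h$ for all $h\ge0$.
\item $K/T\to\infty$ and $\ln K=o(T^{1/4})$.
\end{enumerate}
\end{assumption}

We test whether series $K$ Granger causes series $1$, so the null hypothesis is $\beta=0$, where $\beta=A_{1K}$. The controls are $\bx_t=(y_{1,t},\ldots,y_{K-1,t})'$. Let $\bX$ have rows $\bx_0',\ldots,\bx_{T-1}'$; its first column is the lagged outcome. With $\bv_0=(y_{1,1},\ldots,y_{1,T})'$ and $\bv_1=(y_{K,0},\ldots,y_{K,T-1})'$, the two partial regressions are
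\begin{equation}\label{eq:partial}
\bv_k=\bX\bgamma_k+\beps_k,\qquad k=0,1,
\end{equation}
where $\bgamma_k$ is the population projection coefficient. Their errors are linked by $\varepsilon_{0,t}=u_{1,t}+\beta\varepsilon_{1,t}$. We put $\sigma_u^2=\Var(u_{1,t})$ and $\sigma_1^2=\Var(\varepsilon_{1,t})$.

Each error in \eqref{eq:partial} is uncorrelated with its own row of $\bX$, but in general not with the other rows. The errors may also be serially correlated. One therefore cannot condition on $\bX$ and appeal to results for fixed designs.

\section{Inference after tuning by an information criterion}\label{sec:est}

\subsection{The tuned test}

For a response $\bv\in\{\bv_0,\bv_1\}$ let
\begin{equation}\label{eq:lasso}
\hat\bgamma_\lambda=\argmin_{\bb}\ \tfrac12\norm{\bv-\bX\bb}^2+\lambda\norm{\bb}_1,\qquad \br_\lambda=\bv-\bX\hat\bgamma_\lambda,
\end{equation}
and let $\hat s_\lambda$ be the number of non-zero coefficients. The information criterion is
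\begin{equation}\label{eq:ic}
IC(\lambda)=\ln\frac{\norm{\br_\lambda}^2}{T}+\frac{C_T}{T}\,\hat s_\lambda,\qquad C_T\ge0 .
\end{equation}
HMS consider AIC ($C_T=2$), BIC ($C_T=\ln T$) and EBIC ($C_T=\ln T+\ln K$). Algorithm~\ref{alg} is their test in our setting. They take $M=T/2$.

\begin{algorithm}[ht]
\caption{Post-double-selection LM test with charge $C_T$ and cap $M$}\label{alg}
\begin{itemize}
\item[\textbf{[1]}] For $k=0,1$, minimize \eqref{eq:ic} for the response $\bv_k$ over all $\lambda\ge1/T$ with $\hat s_\lambda\le M$. Denote the resulting estimate by $\hat\bgamma_k$ and its support by $\hat S_k$.
\item[\textbf{[2]}] Put $\hat S=\hat S_0\cup\hat S_1$, let $\bR$ be the projection off the columns of $\bX_{\hat S}$, and compute
\[
LM=T\,\frac{(\bv_0'\bR\bv_1)^2}{\norm{\bR\bv_0}^2\,\norm{\bR\bv_1}^2}.
\]
\item[\textbf{[3]}] Compare $LM$ with the $\chi^2_1$ distribution.
\end{itemize}
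\end{algorithm}

\begin{remark}
If $\abs{\hat S}\ge T$, then almost surely $\bR=\bm0$, and we say that the statistic does not exist. The floor $\lambda\ge1/T$ is a technical convenience. It equals $2/T^2$ in the normalization of HMS, and it lies below the penalties that cause the breakdown in Theorem~\ref{th:lower}.
\end{remark}

\begin{remark}
The cap can also be imposed by following the path downwards and stopping when $\hat s_\lambda$ first exceeds $M$. Our proofs cover this version too, because the penalties with which we compare the minimizer are reached before the cap is exceeded.
\end{remark}

\subsection{Where the boundary comes from}

The following heuristic explains why $K$ plays no role. Suppose that the response is pure noise with unit variance. Least squares on the best of $K$ irrelevant regressors lowers the residual sum of squares by about $2\ln K$. The lasso gains only the amount by which a squared score exceeds the squared threshold. For Gaussian tails this excess averages about $2$, however high the threshold.

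Further along the path the gains compound, and the residual variance is about $(1-x)^2$ when $\hat s_\lambda=xT$. The criterion is then about
\[
2\ln(1-x)+C_Tx=x\{C_T-\psi(x)\}.
\]
This function is concave, so its minimum over $[0,M/T]$ lies at an endpoint. The sign of $C_T-\psi(M/T)$ decides which one. Note that $\psi$ is increasing, as $\psi(x)=2+x+2x^2/3+\cdots$.

\section{Asymptotic Properties}\label{sec:asy}

We start with two inequalities that hold along the entire path. They need no sparsity. We drop the index $k$ when a statement applies to both regressions.

\begin{theorem}\label{th:path}
Under Assumption~\ref{as:var} there is a constant $C$, depending only on $C_0$ and $\varrho$, such that with probability tending to one, simultaneously for all $\lambda\ge1/T$,
\begin{align}
\norm{\br_\lambda}^2&\ge\norm{\beps}^2+\tfrac14\norm{\bX(\hat\bgamma_\lambda-\bgamma)}^2-C(\hat s_\lambda+\ln^2K),\label{eq:small}\\
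T-\hat s_\lambda&\le C\big(\sqrt T\,\norm{\br_\lambda}+\ln^2K\big).\label{eq:large}
\end{align}
\end{theorem}

Inequality \eqref{eq:small} says that the lasso overfits by a bounded amount per selected variable, up to a term in $\ln^2K$. A union bound over models would give $\hat s_\lambda\ln K$ in place of $\hat s_\lambda$. Inequality \eqref{eq:large} takes over near saturation, where it limits how fast the residuals can vanish.

For inference we add the following conditions.

\begin{assumption}\label{as:rate}\leavevmode
\begin{enumerate}[(a)]
\item \textbf{Sparsity:} $\bgamma_0$ and $\bgamma_1$ each have at most $s\ge1$ non-zero entries.
\item \textbf{Tuning:} $C_T=O(\ln K)$, $M\ge\sqrt T$ and $(T-M)/\ln^2K\to\infty$.
\item \textbf{Rate Condition:} $(s+\ln K)\ln^2K=o(C_T\sqrt T)$.
\end{enumerate}
\end{assumption}

Part (a) is the population sparsity that HMS assume. We make no assumption on the estimators and none on the smallest non-zero coefficient. For BIC with $K$ polynomial in $T$, part (c) reduces to $s\ln K=o(\sqrt T)$. This is the rate that \citet{belloni2014} require with a theoretically chosen penalty and independent data. A lighter criterion is paid for by a stricter sparsity requirement.

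\begin{theorem}\label{th:valid}
There is a constant $C_1$, depending only on $C_0$ and $\varrho$, with the following property. If Assumptions~\ref{as:var} and~\ref{as:rate} hold and
\[
C_T\ge\psi(M/T)+C_1,
\]
then for $k=0,1$,
\[
\norm{\bX(\hat\bgamma_k-\bgamma_k)}^2+C_T\abs{\hat S_k}=O_p\big((s+\ln K)\ln K\big).
\]
If moreover $\sqrt T\beta\sigma_1/\sigma_u\to\mu\in\R$, then $LM\xrightarrow{d}\chi^2_1(\mu^2)$. In particular, $LM\xrightarrow{d}\chi_1^2$ under the null hypothesis.
\end{theorem}

The test thus has the same size and local power as the infeasible test based on the true errors in \eqref{eq:partial}. Our next result shows that $\psi$ cannot be replaced by a smaller function, even in the simplest model that Assumption~\ref{as:var} allows.

\begin{theorem}\label{th:lower}
Let $\bA=\bm0$ and $\bSigma_u=\bI_K$, and fix $\kappa,\delta>0$. Suppose that $K\ge T^{1+\kappa}$, $\ln K=o(T^{1/4})$, $\liminf M/T>0$ and $(T-M)/\ln K\to\infty$.
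\begin{enumerate}[(a)]
\item In both regressions, uniformly over all $\lambda\ge1/T$ with $\hat s_\lambda\le M$,
\[
\norm{\br_\lambda}^2/T=(1+o_p(1))\,(1-\hat s_\lambda/T)^2 .
\]
\item If $C_T\ge\psi(M/T)+\delta$, then $\abs{\hat S}=O_p(\ln K)$ and $LM\xrightarrow{d}\chi^2_1$.
\item If $C_T\le\psi(M/T)-\delta$, and Algorithm~\ref{alg} is run with the cap $M$ or any larger cap, then
\[
\abs{\hat S_k}\ge M-o_p(T)\quad(k=0,1),\qquad \abs{\hat S}\ge2M-o_p(T).
\]
If in addition $\liminf M/T>1/2$, then with probability tending to one the statistic does not exist.
\end{enumerate}
\end{theorem}

The transition is abrupt. An arbitrarily small fixed change in $C_T$ moves the number of selected controls from $O_p(\ln K)$ to order $T$.

\begin{remark}
The criterion \eqref{eq:ic} uses the residuals of the lasso itself, as in HMS. Our results do not apply to criteria computed from refitted least squares residuals, and they make no claim about consistent model selection. They are therefore compatible with \citet{chen2008}.
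\end{remark}

\section{Consequences for AIC, BIC and EBIC}\label{sec:ic}

Table~\ref{tab} lists the cap at which $C_T=\psi(M/T)$ for several charges. The corollary gives the formal statements for the three criteria that HMS compare.

\begin{table}[ht]
\centering
\caption{Critical caps, to first order in $T-M$}\label{tab}
\begin{tabular}{lll}
\toprule
Criterion & $C_T$ & Critical cap\\
\midrule
AIC & $2$ & $0$\\
Constant charge & $4\ln2\approx2.77$ & $T/2$\\
Hannan--Quinn & $2\ln\ln T$ & $T-T/\ln T$\\
BIC & $\ln T$ & $T-\sqrt T$\\
EBIC & $\ln T+\ln K$ & above $T-1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:var} and~\ref{as:rate}(a) hold.
\begin{enumerate}[(a)]
\item For BIC, the conclusions of Theorem~\ref{th:valid} hold if $(s+\ln K)\ln^2K=o(\sqrt T\ln T)$ and $\sqrt T\le M\le T-C_2\sqrt T$. Here $C_2$ depends only on $C_0$ and $\varrho$.
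\item For EBIC, they hold if $(s+\ln K)\ln K=o(\sqrt T)$, $M\ge\sqrt T$ and $(T-M)/\ln^2K\to\infty$.
\end{enumerate}
Now let $\bA=\bm0$, $\bSigma_u=\bI_K$ and $K\ge T^{1+\kappa}$, and fix $a>0$.
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item For BIC, $LM\xrightarrow{d}\chi_1^2$ if $a>1$ and $T/2\le M\le T-a\sqrt T$. If $a<1$ and $M\ge T-a\sqrt T$, then with probability tending to one the statistic does not exist.
\item For AIC, or any constant charge below $4\ln2$, the cap $M=T/2$ gives $\abs{\hat S}=T-o_p(T)$.
\end{enumerate}
\end{corollary}

Part (a) covers the procedure that HMS recommend. Part (d) shows that their cap does not rescue AIC, which leaves the final regression with a vanishing fraction of its degrees of freedom. HMS report that AIC depends heavily on the cap, that BIC works well with it, and that EBIC can do without it. The corollary gives the same ordering. The agreement is only qualitative, since their simulations have $K\le2T$.

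\section{Conclusion}\label{sec:conc}

For Gaussian VAR(1) models with many more series than observations, the tuning of the post-double-selection test is governed by the curve $C_T=\psi(M/T)$. Under Assumptions~\ref{as:var} and~\ref{as:rate}, the test is valid a constant above the curve. In the white-noise VAR of Theorem~\ref{th:lower}, selection breaks down at any fixed distance below it. For BIC, the cap must leave out a number of variables of order $\sqrt T$, and it need not leave out more.

We have not determined the exact boundary in models with serial dependence, where we only bound the excess over $\psi$ by the constant $C_1$. Our assumptions also exclude longer lags, non-Gaussian errors, strong common factors and $K$ proportional to $T$. The proofs use both Gaussianity and the nonsingular covariance of the entries of $\bX$, so the first two extensions would need further ideas.

\begin{small}
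\begin{thebibliography}{99}
\bibitem[Adamek et al.(2023)]{adamek2023} Adamek, R., S. Smeekes and I. Wilms (2023). Lasso inference for high-dimensional time series. \emph{Journal of Econometrics} 235, 1114--1143.
\bibitem[arXiv:2612.48699(2027)]{cvb} arXiv:2612.48699 (2027). A sharp boundary for cross-validated lasso penalties. Preprint.
\bibitem[Baraud et al.(2009)]{baraud2009} Baraud, Y., C. Giraud and S. Huet (2009). Gaussian model selection with an unknown variance. \emph{Annals of Statistics} 37, 630--672.
\bibitem[Basu and Michailidis(2015)]{basu2015} Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics} 43, 1535--1567.
\bibitem[Bayati et al.(2013)]{bayati2013} Bayati, M., M. A. Erdogdu and A. Montanari (2013). Estimating LASSO risk and noise level. \emph{Advances in Neural Information Processing Systems} 26.
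\bibitem[Bellec(2023)]{bellec2023} Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. \emph{Information and Inference} 12, 2782--2817.
\bibitem[Bellec and Zhang(2021)]{bellec2021} Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.
\bibitem[Belloni et al.(2014)]{belloni2014} Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81, 608--650.
\bibitem[Chen and Chen(2008)]{chen2008} Chen, J. and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\bibitem[Fan and Tang(2013)]{fan2013} Fan, Y. and C. Y. Tang (2013). Tuning parameter selection in high dimensional penalized likelihood. \emph{Journal of the Royal Statistical Society B} 75, 531--552.
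\bibitem[Flynn et al.(2013)]{flynn2013} Flynn, C. J., C. M. Hurvich and J. S. Simonoff (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. \emph{Journal of the American Statistical Association} 108, 1031--1043.
\bibitem[Hecq et al.(2023)]{hecq2023} Hecq, A., L. Margaritella and S. Smeekes (2023). Granger causality testing in high-dimensional VARs: a post-double-selection procedure. \emph{Journal of Financial Econometrics} 21, 915--958. Numbering refers to arXiv:1902.10991, version of December 2020.
\bibitem[Homrighausen and McDonald(2018)]{homrighausen2018} Homrighausen, D. and D. J. McDonald (2018). A study on tuning parameter selection for the high-dimensional lasso. \emph{Journal of Statistical Computation and Simulation} 88, 2865--2892.
\bibitem[Kock and Callot(2015)]{kock2015} Kock, A. B. and L. Callot (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{Journal of Econometrics} 186, 325--344.
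\bibitem[Li and Singer(2018)]{li2018} Li, Y. and Y. Singer (2018). The well-tempered lasso. \emph{Proceedings of the 35th International Conference on Machine Learning}.
\bibitem[McCoy and Tropp(2014)]{mccoy2014} McCoy, M. B. and J. A. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete and Computational Geometry} 51, 926--963.
\bibitem[Medeiros and Mendes(2016)]{medeiros2016} Medeiros, M. C. and E. F. Mendes (2016). $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors. \emph{Journal of Econometrics} 191, 255--271.
\bibitem[Mikusheva and S{\o}lvsten(2024)]{mikusheva2024} Mikusheva, A. and M. S{\o}lvsten (2024). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem[Miolane and Montanari(2021)]{miolane2021} Miolane, L. and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics} 49, 2313--2335.
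\bibitem[Tibshirani(2013)]{tibshirani2013} Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electronic Journal of Statistics} 7, 1456--1490.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wojtaszczyk(2010)]{wojtaszczyk2010} Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Foundations of Computational Mathematics} 10, 1--13.
\bibitem[W\"uthrich and Zhu(2023)]{wuthrich2023} W\"uthrich, K. and Y. Zhu (2023). Omitted variable bias of Lasso-based inference methods: a finite sample analysis. \emph{Review of Economics and Statistics} 105, 982--997.
\bibitem[Zou et al.(2007)]{zou2007} Zou, H., T. Hastie and R. Tibshirani (2007). On the ``degrees of freedom'' of the lasso. \emph{Annals of Statistics} 35, 2173--2192.
\end{thebibliography}
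\end{small}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs}

Put $\ell=\ln K$, $\tau=\{2\ln(K/T)\}^{1/2}$ and $\bDelta_\lambda=\hat\bgamma_\lambda-\bgamma$. Let $\bX_-$ be $\bX$ without its first column. The positive constants $c$ and $C$ depend only on $C_0$ and $\varrho$ and may change between appearances. We take $T$ large, and write w.h.p.\ for ``with probability tending to one''.

\paragraph{Covariances.} By Assumption~\ref{as:var}, the eigenvalues of the spectral density of $\by_t$ are bounded above and away from zero. Hence the covariance matrix of the stacked sample has eigenvalues in $[c_*^2,C]$ for some constant $c_*>0$. In the white-noise VAR, $c_*=1$. It also follows that $\norm{\bgamma_k}\le C$.

Each error in \eqref{eq:partial} is a filter of $\by_t$ whose transfer vector has norm in $[c,C]$ on the unit circle. For $\varepsilon_{1,t}$ the lower bound holds because the last coordinate has modulus one. For $\varepsilon_{0,t}$ the norm at $z$ is at least
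\[
c\,\big(\E\abs{y_{1,t}-z\bgamma_0'\bx_t}^2\big)^{1/2}\ge c\,\big\{\Var(y_{1,t})^{1/2}-\Var(\bgamma_0'\bx_t)^{1/2}\big\},
\]
and the two variances are bounded and differ by $\Var(\varepsilon_{0,t})\ge1/C_0$. So $\bSigma=\E\beps\beps'$ has eigenvalues in $[c,C]$.

\paragraph{Gaussian tools.} We use the standard bounds for nets, Lipschitz functions and Gaussian matrices \citep{vershynin2018}. In particular, a centered $a\times b$ Gaussian matrix whose entries have joint covariance at most $\sigma^2\bI$ has expected norm at most $\sigma(\sqrt a+\sqrt b)$. Its norm exceeds this by $\sigma x$ with probability at most $e^{-x^2/2}$. For $\bg\sim N(\bm0,\bI)$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:hw}
\abs{\bg'\bm E\bg-\tr\bm E}\le C\big(\norm{\bm E}_F\sqrt L+\norm{\bm E}L\big)\quad\text{with probability at least }1-2e^{-L}.
\end{equation}

\paragraph{Lasso facts.} The entries of $\bX$ have a joint density. So almost surely, for every response and every $\lambda>0$, the lasso solution is unique, is continuous in $\lambda$, and has linearly independent active columns \citep{tibshirani2013}. The same holds after deleting columns. In particular $\hat s_\lambda$ is lower semicontinuous, and the minimum in Algorithm~\ref{alg} is attained.

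By duality, $\br_\lambda=\lambda\Pi(\bv/\lambda)$, where $\Pi$ is the projection on $\{\bw:\norm{\bX'\bw}_\infty\le1\}$. The residual and the fit are therefore monotone and $1$-Lipschitz in $\bv$. The norm $\norm{\br_\lambda}$ is nondecreasing in $\lambda$ and at most $\norm{\bv}$. Comparing both $\br_\lambda$ and $\br_{\lambda'}$ with $\lambda'\Pi(\bv/\lambda)$ gives
\begin{equation}\label{eq:lip}
\norm{\br_\lambda-\br_{\lambda'}}\le2\norm{\bv}\,\abs{\lambda-\lambda'}/\lambda .
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:var}, the following hold w.h.p.
\begin{enumerate}[(a)]
\item $\norm{\bX}\le C\sqrt K$, $\ \max_j\norm{\bX_j}+\norm{\bv}+\norm{\beps}\le C\sqrt T$, $\ \norm{\beps}\ge c\sqrt T$ and $\norm{\bX'\beps}_\infty\le C\sqrt{T\ell}$.
\item For all $\bb$ with at most $m=\lfloor cT/\tau^2\rfloor$ non-zero entries, $c\sqrt T\norm{\bb}\le\norm{\bX\bb}\le C\sqrt T\norm{\bb}$. For all $\bb$, $\norm{\bX\bb}\ge c\sqrt T\norm{\bb}-C\tau\norm{\bb}_1$.
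\item For fixed $\zeta\in(0,1)$ and all $\bw\in\R^T$, $\norm{\bX_-'\bw}_\infty\ge(1-\zeta)c_*\tau\norm{\bw}$.
\item $\sup_{\lambda>0}\norm{\bDelta_\lambda}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the matrix norm bound, \eqref{eq:hw} and $\E\bX_j'\beps=0$.

The first claim in (b) follows from \eqref{eq:hw} and a net of the $m$-sparse unit vectors, since $m\ln(eK/m)$ is at most a small multiple of $T$. For the second, split $\bb$ into blocks of size $m$ in order of decreasing magnitude. The Euclidean norms of all blocks but the first sum to at most $\norm{\bb}_1/\sqrt m$. Apply the lower bound to the first block and the upper bound to the others.

For (c), take a $\sqrt{T/K}$-net of the unit sphere, of size at most $(9K/T)^{T/2}$. Suppose that a unit vector $\bw$ violates the claim, and let $\tilde\bw$ be the nearest point of the net. By (a), $\norm{\bX_-'(\bw-\tilde\bw)}^2\le CT$. Hence at most $CT$ entries of $\bX_-'\tilde\bw$ exceed $(1-\zeta)c_*\tau+1$ in absolute value. For fixed $\tilde\bw$, each entry is Gaussian with variance at least $c_*^2$ given the preceding entries. It therefore exceeds this level with conditional probability at least $(T/K)^{1-\zeta}$. By the Chernoff bound, the probability of at most $CT$ exceedances is at most $\exp\{-cT(K/T)^\zeta\}$. The union bound over the net tends to zero.

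For (d), linear programming duality and (c) give
\[
\norm{\hat\bgamma_\lambda}_1\le\min\{\norm{\bb}_1:\bX\bb=\bv\}=\max\{\bv'\bw:\norm{\bX'\bw}_\infty\le1\}\le C\sqrt T/\tau .
\]
Since $\norm{\bX\hat\bgamma_\lambda}\le2\norm{\bv}$, part (b) yields $\norm{\hat\bgamma_\lambda}\le C$.
\end{proof}

On this event $\hat\bgamma_\lambda=\bm0$ for $\lambda\ge CT$, so we only need to consider $\lambda\in[1/T,CT]$. The next lemma shows that few variables are ever close to entering or leaving the model at the same time.

\begin{lemma}\label{lem:ties}
Let $\omega=K^{-11}$. Under Assumption~\ref{as:var}, w.h.p., for all $\lambda,\lambda'\ge1/T$ with $\abs{\lambda-\lambda'}\le\omega$,
\[
\#\{j:\abs{\bX_j'\br_{\lambda'}}\ge\lambda'-\omega\}\le\hat s_\lambda+2 .
\]
In particular, $\abs{\hat s_\lambda-\hat s_{\lambda'}}\le2$.
\end{lemma}

\begin{proof}
Suppose that Lemma~\ref{lem:basic}(a) holds and that the claim fails. Then the displayed set contains a pair $D\subset\{2,\ldots,K-1\}$ of variables that are inactive at $\lambda$. Let $\br^D_\lambda$ be the lasso residual with these two columns deleted, so that $\br^D_\lambda=\br_\lambda$. Let $\tilde\lambda$ be the point nearest to $\lambda$ in a fixed grid of mesh $\omega$ on $[1/T,CT]$. Applying \eqref{eq:lip} to both designs, and using $\abs{\bX_j'\br_{\lambda'}}\le\lambda'$, we find
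\begin{equation}\label{eq:tie}
\big|\,\abs{\bX_j'\br^D_{\tilde\lambda}}-\tilde\lambda\,\big|\le CT^2\omega\quad(j\in D),\qquad \norm{\br^D_{\tilde\lambda}}\ge cT^{-3/2}.
\end{equation}
The second inequality follows from the first because $\tilde\lambda\ge1/T$.

Now fix $D$ and $\tilde\lambda$. The vector $\br^D_{\tilde\lambda}$ is a function of the series outside $D$. Given those series, the entries of $\bX_D$ are Gaussian with covariance at least $c_*^2\bI$. The two scores in \eqref{eq:tie} thus have a conditional joint density bounded by $C/\norm{\br^D_{\tilde\lambda}}^2$. So \eqref{eq:tie} has probability at most $CT^7\omega^2$. Summing over at most $K^2$ pairs and $CT/\omega$ grid points gives $CK^2T^8\omega\to0$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\bg\sim N(\bm0,\bI_T)$, and let $\bF:\R^T\to\R^T$ be Lipschitz with $\bg\mapsto\bg+\bF(\bg)$ injective. Then with probability at least $1-e^{-L}$,
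\[
\ln\abs{\det(\bI+\nabla\bF(\bg))}\le\bg'\bF(\bg)+\tfrac12\norm{\bF(\bg)}^2+L .
\]
Injectivity holds if $\bF$ is monotone or a strict contraction.
\end{lemma}

\begin{proof}
By the change of variables formula, $\E[\,\abs{\det(\bI+\nabla\bF)}\exp(-\bg'\bF-\norm{\bF}^2/2)]$ is the Gaussian measure of the image of the map. It is therefore at most one, and Markov's inequality applies.
\end{proof}

The last lemma of this group shows that no large set of columns is nearly orthogonal to many directions close to a fixed subspace.

\begin{lemma}\label{lem:generic}
Let Assumption~\ref{as:var} hold. Fix $\alpha\in(0,1/4]$, and put $n=\lceil(1-2\alpha)T\rceil$ and $d=\lceil\ell\rceil$. There is an $\eta>0$, depending only on $\alpha$, $C_0$ and $\varrho$, with the following property. For any fixed subspace $V\subset\R^T$ with $\dim V\le(1-4\alpha)T$, with probability at least $1-2e^{-T\ell}$ there is no set $S$ of $n$ columns and no $T\times d$ matrix $\bU$ with orthonormal columns such that
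\[
\norm{\bX_S'\bU}\le1\quad\text{and}\quad\norm{\bP_{V^\perp}\bU}\le\eta .
\]
Here $\bP_{V^\perp}$ is the projection on the orthogonal complement of $V$.
\end{lemma}

\begin{proof}
Let $N(S)$ be the Euclidean norm of the $d$ largest singular values of $\bX_S$. It is $1$-Lipschitz in the entries of $\bX_S$ and has mean at most $C\sqrt{Td}$. There are at most $e^{T\ell}$ sets $S$. Hence $\max_SN(S)\le C\sqrt{Td}$ with probability at least $1-e^{-T\ell}$.

Let $\eta\le1/4$. Consider the $T\times d$ matrices with columns in $V$ and spectral norm at most one. They have an $\eta$-net in that norm of size at most $(3/\eta)^{d\dim V}$. If $S$ and $\bU$ as in the statement exist, then some $\tilde\bU$ in the net has $\norm{\bU-\tilde\bU}\le2\eta$. Its singular values are at least $1/2$, and
\[
\norm{\bX_S'\tilde\bU}_F\le\sqrt d+2\eta N(S)\le C\eta\sqrt{Td}.
\]
For fixed $S$ and such a $\tilde\bU$, the $nd$ entries of $\bX_S'\tilde\bU$ are Gaussian with covariance at least $c_*^2\bI/4$. Bounding their density and the volume of the ball shows that $\norm{\bX_S'\tilde\bU}_F\le C\eta\sqrt{Td}$ has probability at most $(C\eta)^{nd}$. The union bound is at most $e^{T\ell}(C\eta^{2\alpha})^{Td}$, which is below $e^{-T\ell}$ for small $\eta$.
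\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:path}]
\emph{Step 1: a finite family of problems without feedback.}
Put $\bg=\bSigma^{-1/2}\beps$ and $\bxi=\bSigma^{-1}\beps$. Let $\bD_h$ be the $T\times T$ matrix with entries $1\{t-t'=h\}$, and let $\bc_h$ be the covariance between row $t$ of $\bX$ and $\varepsilon_{t-h}$. Then $\bc_0=\bm0$ and $\norm{\bc_h}\le C\varrho^{\abs h}$. Gaussian regression of $\bX$ on $\beps$ gives
\begin{equation}\label{eq:dec}
\bX=\bZ+\sum_{h\ne0}\bD_h\bxi\,\bc_h',
\end{equation}
with $\bZ$ independent of $\bg$. By Lemma~\ref{lem:basic}(a), $\norm{\bZ}\le C\sqrt K$ w.h.p.

Let $\iota=K^{-40}$, and choose $H\le C\ell$ such that $\sum_{\abs h>H}\norm{\bc_h}\le\iota$. Let $\Theta$ be the set of all $\theta=(\lambda^\circ,(a_h,b_h)_{0<\abs h\le H})$ whose entries are multiples of $\iota$ and satisfy
\[
0<\lambda^\circ\le CT,\qquad \sum_h\abs{a_h}\le C,\qquad \max_h\abs{b_h}\le CT .
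\]
Then $\ln\abs\Theta\le C\ell^2$. For $\theta\in\Theta$ define
\[
\bQ=\sum_ha_h\bD_h,\qquad \bq=\sum_hb_h\bc_h,\qquad \bB=(\bSigma-\bQ)\bSigma^{-1/2},\qquad \bw=\bB\bg=\beps-\bQ\bxi .
\]
Note that $\tr\bQ=0$, $\norm{\bQ}\le C$ and $\norm{\bB}\le C_B$ for a constant $C_B$. The \emph{frozen problem} is
\[
\bDelta^\circ=\argmin_{\bDelta}\ \tfrac12\norm{\bw-\bZ\bDelta}^2-\bq'\bDelta+\lambda^\circ\norm{\bgamma+\bDelta}_1+\tfrac\iota2\norm{\bDelta}^2 .
\]
Write $\bff^\circ=\bZ\bDelta^\circ$ and $\br^\circ=\bw-\bff^\circ$, and let $S^\circ$ be the support of $\bgamma+\bDelta^\circ$.

Fix $\theta$ and $\bZ$. By monotonicity of the subdifferential, $\bff^\circ$ is firmly nonexpansive in $\bw$. So $\bff^\circ$ and $\br^\circ$ are both monotone and $1$-Lipschitz in $\bw$. Each sign pattern of $\bgamma+\bDelta^\circ$ occurs on a convex set of vectors $\bg$. The pattern is therefore locally constant at almost every $\bg$. There the derivative of $\bff^\circ$ with respect to $\bg$ is $\bJ\bB$, where
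\[
\bJ=\bZ_{S^\circ}(\bZ_{S^\circ}'\bZ_{S^\circ}+\iota\bI)^{-1}\bZ_{S^\circ}' .
\]
The matrix $\bJ$ lies between $\bm0$ and the projection on the span of $\bZ_{S^\circ}$.

\emph{Step 2: every point of the lasso path is close to a frozen problem.}
Work on the events of Lemmas~\ref{lem:basic} and~\ref{lem:ties}, and let $\lambda\in[1/T,CT]$. Obtain $\lambda^\circ$, $a_h$ and $b_h$ by rounding $\lambda$, $\bc_h'\bDelta_\lambda$ and $\br_\lambda'\bD_h\bxi$ to multiples of $\iota$. By Lemma~\ref{lem:basic}(a) and (d), this defines a $\theta\in\Theta$. From \eqref{eq:dec},
\[
\norm{\br_\lambda-(\bw-\bZ\bDelta_\lambda)}\le C\ell\sqrt T\iota,\qquad \norm{\bX'\br_\lambda-\bZ'\br_\lambda-\bq}\le CT\iota .
\]
The vector $\bz=\bX'\br_\lambda/\lambda$ is a subgradient of the $\ell_1$-norm at $\hat\bgamma_\lambda$. The two bounds imply that
\[
\be=\bZ'(\bw-\bZ\bDelta_\lambda)+\bq-\iota\bDelta_\lambda-\lambda^\circ\bz\quad\text{satisfies}\quad\norm{\be}\le K^2\iota .
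\]
The same expression vanishes at $\bDelta^\circ$, for some subgradient $\bz^\circ$ at $\bgamma+\bDelta^\circ$. With $\bb=\bDelta^\circ-\bDelta_\lambda$, subtraction gives
\[
(\bZ'\bZ+\iota\bI)\bb+\lambda^\circ(\bz^\circ-\bz)=\be .
\]
As $\bb'(\bz^\circ-\bz)\ge0$, we obtain $\norm{\bZ\bb}^2+\iota\norm{\bb}^2\le K^2\iota\norm{\bb}$. Hence $\norm{\bb}\le K^2$ and $\norm{\bZ\bb}\le K^{-18}$, and then $\lambda^\circ\norm{\bz^\circ-\bz}\le K^{-17}$. Every $j\in S^\circ$ has $\abs{z_j^\circ}=1$, and so $\abs{\bX_j'\br_\lambda}\ge\lambda-\omega$. By Lemma~\ref{lem:ties} and the bounds above,
\begin{equation}\label{eq:close}
\abs{S^\circ}\le\hat s_\lambda+2,\qquad \norm{\br^\circ-\br_\lambda}\le K^{-17}.
\end{equation}

In the remaining steps we apply \eqref{eq:hw} and Lemma~\ref{lem:cov} conditionally on $\bZ$, with $L=\ln\abs\Theta+\ell\le C\ell^2$. Their conclusions then hold w.h.p.\ for all $\theta\in\Theta$ at once.

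\emph{Step 3: proof of \eqref{eq:small}.}
Take $\bF=-t\bB'\bff^\circ$ with $t=1/(2C_B^2)$. This map is $\frac12$-Lipschitz in $\bg$, and $\det(\bI-t\bB'\bJ\bB)\ge2^{-\abs{S^\circ}}$. Lemma~\ref{lem:cov} gives
\[
\bw'\bff^\circ\le\tfrac14\norm{\bff^\circ}^2+C(\abs{S^\circ}+L),
\]
and therefore $\norm{\br^\circ}^2\ge\norm{\bw}^2+\frac12\norm{\bff^\circ}^2-C(\abs{S^\circ}+L)$.

Next consider $\frac12\norm{\bQ\bxi}^2-2\beps'\bQ\bxi$ as a quadratic form in $\bg$. Its mean is at least $c\norm{\bQ}_F^2$, because $\E\beps'\bQ\bxi=\tr\bQ=0$. Its matrix has spectral norm at most $C$ and Frobenius norm at most $C\norm{\bQ}_F$. By \eqref{eq:hw} the form is at least $-CL$, which means that $\norm{\bw}^2\ge\norm{\beps}^2+\frac12\norm{\bQ\bxi}^2-CL$. Since $\beps-\br^\circ=\bQ\bxi+\bff^\circ$, the two bounds combine to
\[
\norm{\br^\circ}^2\ge\norm{\beps}^2+\tfrac14\norm{\beps-\br^\circ}^2-C(\abs{S^\circ}+L).
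\]
Now \eqref{eq:small} follows from \eqref{eq:close} and $\beps-\br_\lambda=\bX\bDelta_\lambda$.

\emph{Step 4: proof of \eqref{eq:large}.}
The matrix $\bB$ may be singular. However, $\tr(\bB\bSigma^{1/2})=\tr\bSigma\ge cT$, so its singular values sum to at least $cT$. As they are bounded by $C_B$, at least $4\alpha T$ of them are at least $\alpha$, for a constant $\alpha\in(0,1/4]$. Let $V$ be spanned by the left singular vectors whose singular values are below $\alpha$. Then $V$ depends only on $\theta$, $\dim V\le(1-4\alpha)T$, and $\bB\bB'\succeq\alpha^2\bP_{V^\perp}$. Since $\abs\Theta e^{-T\ell}\to0$, the conclusion of Lemma~\ref{lem:generic} holds w.h.p.\ for all these subspaces.

Take the $\theta$ of Step~2. We may assume that $\abs{S^\circ}\le T$, since otherwise \eqref{eq:large} follows from \eqref{eq:close}. Choose a set $S$ of $n=\lceil(1-2\alpha)T\rceil$ columns that either contains $S^\circ$ or is contained in it. Let $W$ be the orthogonal complement of the columns of $\bZ_{S\cup S^\circ}$ and of the vectors $\bD_h\bxi$, $0<\abs h\le H$. Then
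\[
\dim W\ge\alpha(T-\abs{S^\circ})-2H,\qquad \bI-\bJ\succeq\bP_W .
\]
By \eqref{eq:dec}, $\bX_S'$ has norm at most $C\sqrt T\iota\le1$ on $W$. Lemma~\ref{lem:generic} therefore shows that the compression of $\bP_{V^\perp}$ to $W$ has fewer than $d$ eigenvalues below $\eta^2$. The non-zero eigenvalues of $\bB'\bP_W\bB$ are those of the compression of $\bB\bB'$ to $W$. It follows that $\bB'(\bI-\bJ)\bB$ has at least $\dim W-d$ eigenvalues of size at least $\alpha^2\eta^2$.

Apply Lemma~\ref{lem:cov} to the monotone map $\bF=\bB'\br^\circ$. It gives
\[
(\dim W-d)\ln(1+\alpha^2\eta^2)\le\bw'\br^\circ+\tfrac12\norm{\bB'\br^\circ}^2+L\le C\sqrt T\norm{\br^\circ}+L,
\]
where we used $\norm{\bw}+\norm{\br^\circ}\le C\sqrt T$. Together with \eqref{eq:close}, this proves \eqref{eq:large}.
\end{proof}

The passage from the first stage to the test follows \citet{belloni2014} and HMS. We include it because our rate condition is weaker than the one stated in Assumption~2(h) of HMS.

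\begin{lemma}\label{lem:test}
Let Assumptions~\ref{as:var} and~\ref{as:rate}(a) hold. Suppose that $(s+\abs{\hat S})\ell=o_p(\sqrt T)$ and $\norm{\bX(\hat\bgamma_k-\bgamma_k)}^2=o_p(\sqrt T)$ for $k=0,1$. If $\sqrt T\beta\sigma_1/\sigma_u\to\mu\in\R$, then $LM\xrightarrow{d}\chi_1^2(\mu^2)$.
\end{lemma}

\begin{proof}
Write $\bR\bv_k=\beps_k-\bX\bb_k$, where $\bb_k$ has at most $s+\abs{\hat S}$ non-zero entries and $\bX\bb_k=(\bI-\bR)\beps_k-\bR\bX\bgamma_k$. By Lemma~\ref{lem:basic}(a) and (b), w.h.p.\ for $k,k'\in\{0,1\}$,
\begin{align*}
\norm{\bX\bb_k}&\le C(\abs{\hat S}\ell)^{1/2}+\norm{\bX(\hat\bgamma_k-\bgamma_k)}=o_p(T^{1/4}),\\
\abs{\beps_{k'}'\bX\bb_k}&\le C\{(s+\abs{\hat S})\ell\}^{1/2}\norm{\bX\bb_k}=o_p(\sqrt T).
\end{align*}
Hence $\bv_k'\bR\bv_{k'}=\beps_k'\beps_{k'}+o_p(\sqrt T)$. By \eqref{eq:hw}, $\norm{\beps_0}^2/T=\sigma_u^2+o_p(1)$ and $\norm{\beps_1}^2/T=\sigma_1^2+o_p(1)$. Finally, $\beps_0'\beps_1=\sum_tu_{1,t}\varepsilon_{1,t}+\beta\norm{\beps_1}^2$. Since $\varepsilon_{1,t}$ is a function of $\by_{t-1}$, the summands are martingale differences, and they have bounded fourth moments. The martingale central limit theorem gives $\beps_0'\beps_1/(\sqrt T\sigma_u\sigma_1)\xrightarrow{d}N(\mu,1)$.
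\end{proof}

From here on we work with the centered criterion
\[
\Omega(\lambda)=T\ln\big(\norm{\br_\lambda}^2/\norm{\beps}^2\big)+C_T\hat s_\lambda,
\]
which has the same minimizers as \eqref{eq:ic}.

\begin{proof}[\bf Proof of Theorem~\ref{th:valid}]
Assumption~\ref{as:rate} implies $(s+\ell)\ell=o(\sqrt T)$. We work on the events of Lemma~\ref{lem:basic} and Theorem~\ref{th:path}.

We first bound the minimum from above. Let $\lambda_0=C\sqrt{T\ell}\ge2\norm{\bX'\beps}_\infty$, and let $\lambda\ge\lambda_0$. The basic inequality for the lasso gives $\norm{\bDelta_\lambda}_1\le4\sqrt s\norm{\bDelta_\lambda}$ and $\norm{\bX\bDelta_\lambda}^2\le3\lambda\sqrt s\norm{\bDelta_\lambda}$. With Lemma~\ref{lem:basic}(b) we get
\[
\norm{\bX\bDelta_\lambda}^2+\lambda\norm{\bDelta_\lambda}_1\le Cs\lambda^2/T .
\]
Each active variable has $\abs{\bX_j'\bX\bDelta_\lambda}\ge\lambda/2$. Summing squares over $\min(\hat s_\lambda,m)$ of them gives $\min(\hat s_\lambda,m)\le Cs$. Since $s=o(m)$, we conclude that $\hat s_\lambda\le Cs\le M$. So $\lambda_0$ is admissible. As $\norm{\br_{\lambda_0}}^2\le\norm{\beps}^2+Cs\ell$,
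\begin{equation}\label{eq:ref}
\Omega(\lambda_0)\le Cs(\ell+C_T)=O(s\ell).
\end{equation}

We next bound $\Omega$ from below. Choose a constant $c_1>0$ so small that the term subtracted in \eqref{eq:small} is at most $\norm{\beps}^2/2$ when $\hat s_\lambda\le c_1T$. We have $\norm{\bX\bDelta_\lambda}^2\le CT$, and $\ln(1+a-b)\ge ca-2b$ for $0\le a\le C$ and $0\le b\le1/2$. So for $\hat s_\lambda\le c_1T$ and $C_1$ large,
\begin{equation}\label{eq:low}
\Omega(\lambda)\ge c\norm{\bX\bDelta_\lambda}^2+(C_T-C)\hat s_\lambda-C\ell^2\ge c\norm{\bX\bDelta_\lambda}^2+\tfrac12C_T\hat s_\lambda-C\ell^2 .
\end{equation}
If $c_1T<\hat s_\lambda\le M$, then \eqref{eq:large} and $(T-M)/\ell^2\to\infty$ give $\norm{\br_\lambda}\ge c(T-\hat s_\lambda)/\sqrt T$. As $\psi$ is increasing, for $C_1$ large,
\[
\Omega(\lambda)\ge\hat s_\lambda\{C_T-\psi(\hat s_\lambda/T)\}-CT\ge(c_1C_1-C)T\ge T .
\]
By \eqref{eq:ref}, the minimizer does not lie in this second range. Comparing \eqref{eq:ref} with \eqref{eq:low} gives the first claim. By Assumption~\ref{as:rate}(c) it implies $\abs{\hat S}\ell=o_p(\sqrt T)$, and Lemma~\ref{lem:test} gives the second claim.
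\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:lower}]
Here $\bgamma=\bm0$ and $\bv=\beps\sim N(\bm0,\bI_T)$. The vector $\bv_1$ is independent of $\bX$, and series $1$ is independent of $\bX_-$. In Steps 1 and 2 we regress $\bv_1$ on $\bX$ and $\bv_0$ on $\bX_-$, so that the design is independent of the response. Step~3 shows that restoring the lagged outcome changes nothing.

\emph{Step 1: degrees of freedom.}
Let $\bff_\lambda=\bv-\br_\lambda$. Since $\br_\lambda'\bff_\lambda=\lambda\norm{\hat\bgamma_\lambda}_1\ge0$, we have $\norm{\br_\lambda}^2\le\bv'\br_\lambda$ and $\norm{\bff_\lambda}^2\le\bv'\bff_\lambda$. For almost every $\bv$ the sign pattern is locally constant. The derivatives of $\bff_\lambda$ and $\br_\lambda$ are then projections of ranks $\hat s_\lambda$ and $T-\hat s_\lambda$.

Fix $\zeta\in(0,1/2)$. Conditionally on the design, apply Lemma~\ref{lem:cov} with $L=14\ell$ to the maps $\zeta\br_\lambda$, $-\zeta\br_\lambda$ and $-\zeta\bff_\lambda$. This gives
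\begin{align*}
(T-\hat s_\lambda)\ln(1\pm\zeta)&\le(\pm\zeta+\zeta^2/2)\,\bv'\br_\lambda+L,\\
\hat s_\lambda\ln(1-\zeta)&\le(-\zeta+\zeta^2/2)\,\bv'\bff_\lambda+L .
\end{align*}
Hence w.h.p., at $\lambda_1=\tau\sqrt T$ and at all points of a grid of mesh $\omega$ on $[1/T,CT]$,
\begin{equation}\label{eq:df}
\abs{\bv'\br_\lambda-(T-\hat s_\lambda)}\le C\zeta(T-\hat s_\lambda)+C\ell/\zeta,\qquad \bv'\bff_\lambda\le(1+C\zeta)\hat s_\lambda+C\ell/\zeta .
\end{equation}

\emph{Step 2: the residual stays parallel to the response.}
We show that, uniformly in $\lambda>0$,
\begin{equation}\label{eq:align}
\lambda\ge(1-o_p(1))\,\tau\norm{\br_\lambda},\qquad \bv'\br_\lambda=(1-o_p(1))\norm{\bv}\,\norm{\br_\lambda}.
\end{equation}
The first claim follows from Lemma~\ref{lem:basic}(c). For the second, note that variable $j$ is active at $\lambda_1$ only if its absolute score against the residual computed without it exceeds $\lambda_1$. That residual is independent of $\bX_j$ and has norm at most $\norm{\bv}$. Since $\lambda_1^2/\norm{\bv}^2=\tau^2+o_p(1)$, the Gaussian tail bound gives
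\[
\E(\hat s_{\lambda_1}\mid\bv)=O_p(Ke^{-\tau^2/2}/\tau)=O_p(T/\tau)=o_p(T).
\]
By \eqref{eq:df}, $\bv'\br_{\lambda_1}=(1+o_p(1))T$, and hence $\norm{\br_{\lambda_1}}=(1-o_p(1))\norm{\bv}$.

For $\lambda\ge\lambda_1$, the claim follows from $\bv'\br_\lambda\ge\norm{\br_\lambda}^2\ge\norm{\br_{\lambda_1}}\norm{\br_\lambda}$. For $\lambda<\lambda_1$, we use that $\bv'\br_\lambda/\lambda=\bv'\Pi(\bv/\lambda)$ is nonincreasing in $\lambda$, because $\Pi$ is monotone. Thus
\[
\bv'\br_\lambda\ge\frac{\lambda}{\lambda_1}\,\bv'\br_{\lambda_1}=(1+o_p(1))\frac{\lambda\sqrt T}{\tau}\ge(1-o_p(1))\sqrt T\norm{\br_\lambda}.
\]

\emph{Step 3: the lagged outcome is never selected.}
Take $\bv=\bv_0$ and condition on series $1$. Let $\bm O$ be an independent, uniformly distributed orthogonal matrix that fixes $\bv$. Replacing $\bX_-$ by $\bm O\bX_-$ preserves its distribution and replaces $\br_\lambda$ by $\bm O\br_\lambda$.

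Split $\br_\lambda$ into its component along $\bv$ and the remainder $\br_\lambda^\perp$. The first component contributes $O_p(1)\norm{\br_\lambda}$ to $\bX_1'\bm O\br_\lambda$, because $\bX_1'\bv/\norm{\bv}=O_p(1)$. Given the data, $\bX_1'\bm O\br_\lambda^\perp$ is sub-Gaussian with scale $C\norm{\bX_1}\norm{\br_\lambda^\perp}/\sqrt T$. By \eqref{eq:align}, this scale is $o_p(1)\norm{\br_\lambda}$ uniformly in $\lambda$.

A union bound over a grid of mesh $T^{-4}$ on $[1/T,CT]$ now gives, uniformly on that grid,
\[
\abs{\bX_1'\br_\lambda}=o_p(\sqrt{\ln T})\norm{\br_\lambda}=o_p(\lambda).
\]
The last equality uses \eqref{eq:align} and $\tau^2\ge2\kappa\ln T$. By \eqref{eq:lip}, the score moves by at most $CT^{-2}$ between grid points. So w.h.p.\ $\abs{\bX_1'\br_\lambda}<\lambda$ for all $\lambda\ge1/T$, and the lassos on $\bX_-$ and on $\bX$ coincide.

\emph{Step 4: parts (a) and (b).}
Lemma~\ref{lem:ties} and \eqref{eq:lip} extend \eqref{eq:df} to all $\lambda\ge1/T$. Since $\zeta$ is arbitrary and $(T-M)/\ell\to\infty$, we have $\bv'\br_\lambda=(1+o_p(1))(T-\hat s_\lambda)$ uniformly over $\hat s_\lambda\le M$. Together with \eqref{eq:align}, this proves (a).

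For (b), we claim that for small fixed $\zeta$, w.h.p., whenever $\hat s_\lambda\le M$,
\begin{equation}\label{eq:exact}
\Omega(\lambda)\ge\hat s_\lambda\{C_T-\psi(\hat s_\lambda/T)-C\zeta\}-C\ell/\zeta .
\end{equation}
For $\hat s_\lambda\ge T/2$ this follows from (a). For $\hat s_\lambda<T/2$ it follows from $\norm{\br_\lambda}/\norm{\bv}\ge1-\bv'\bff_\lambda/\norm{\bv}^2$ and the second inequality in \eqref{eq:df}. The empty model has $\Omega=0$. Choosing $C\zeta\le\delta/2$ in \eqref{eq:exact} therefore gives $\abs{\hat S_k}=O_p(\ell)$. At the minimizer, \eqref{eq:df} also gives $\norm{\bff_\lambda}^2\le\bv'\bff_\lambda=O_p(\ell)$. Since $\ell^2=o(\sqrt T)$, Lemma~\ref{lem:test} applies.

\emph{Step 5: part (c).}
Fix a small $\zeta'>0$. The function $\bv'\br_\lambda$ is continuous in $\lambda$. It equals $\norm{\bv}^2$ for large $\lambda$, and by \eqref{eq:align} it is $o_p(1)$ at $\lambda=1/T$. Since $\liminf M/T>0$, there is w.h.p.\ a largest $\lambda_2\ge1/T$ with $\bv'\br_{\lambda_2}=(1+\zeta')(T-M)$. By \eqref{eq:df} with $\zeta$ small enough, $\hat s_\lambda\le M$ for all $\lambda\ge\lambda_2$. By \eqref{eq:align},
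\[
\Omega(\lambda_2)\le M\{C_T-\psi(M/T)\}+2\zeta'T+o_p(T).
\]
On the other hand, if $\hat s_\lambda\le M$, then (a) and the monotonicity of $\psi$ give
\[
\Omega(\lambda)\ge\hat s_\lambda\{C_T-\psi(M/T)\}-o_p(T).
\]
So under the cap $M$ or any larger cap, either $\abs{\hat S_k}>M$ or $\delta(M-\abs{\hat S_k})\le2\zeta'T+o_p(T)$. As $\zeta'$ is arbitrary, $\abs{\hat S_k}\ge M-o_p(T)$.

It remains to show that $\abs{\hat S_0\cap\hat S_1}=o_p(T)$. Let $\bar\br_0$ and $\bar\br_1$ be the two selected residuals, scaled to unit length. By \eqref{eq:align} and $\bv_0'\bv_1=o_p(T)$, we have $\norm{\bar\br_0\pm\bar\br_1}=\sqrt2+o_p(1)$. Also by \eqref{eq:align}, each $j$ in the intersection has $\abs{\bX_j'\bar\br_k}\ge(1-o_p(1))\tau$ for both $k$.

Suppose that the intersection has at least $2n'$ elements, where $n'=\lceil\zeta'T\rceil$. For one choice of sign, it then contains a set $D$ of $n'$ columns with $\abs{\bX_j'(\bar\br_0\pm\bar\br_1)}\ge(2-o_p(1))\tau$. This forces $\norm{\bX_D}\ge(\sqrt2-o_p(1))\tau\sqrt{n'}$. But the Gaussian matrix bound and a union bound give, w.h.p.,
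\[
\max_{\abs D=n'}\norm{\bX_D}\le3\sqrt T+\{2n'\ln(eK/n')\}^{1/2}=(1+o(1))\,\tau\sqrt{n'} .
\]
So the intersection has fewer than $2n'$ elements w.h.p., and $\abs{\hat S}\ge2M-o_p(T)$. If $\liminf M/T>1/2$, then $\abs{\hat S}\ge T$ w.h.p., and so $\bR=\bm0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
For fixed $a>0$ we have $\psi(1-a/\sqrt T)=\ln T-2\ln a+o(1)$, and $\sqrt T/\ell^2\to\infty$ by Assumption~\ref{as:var}(c). Since $\psi$ is increasing, (a) follows from Theorem~\ref{th:valid} with $C_2=2e^{C_1/2}$. Part (c) follows from Theorem~\ref{th:lower}(b) and (c), the latter applied at the cap $T-a\sqrt T$.

For (b), the inequality $\psi(x)\le2-2\ln(1-x)$ gives $\psi(M/T)\le2+2\ln T$ when $M\le T-1$. For EBIC we thus have $C_T-\psi(M/T)\ge\ln(K/T)-2\to\infty$, and Theorem~\ref{th:valid} applies. Part (d) follows from Theorem~\ref{th:lower}(c), since $\psi(1/2)=4\ln2$ and $\abs{\hat S}\le2M$.
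\end{proof}

\end{document}
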